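# How Many Worlds Must Be Hallucinated? Optimistic Equilibrium Computation with Shared Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

The H-MARL algorithm of Sessa, Kamgarpour and Krause (2022) learns equilibria of an unknown general-sum Markov game by rewarding each of its $N$ agents in a private, optimistic hallucination of the dynamics. We ask how many hallucinations are needed. We introduce SH-MARL, which scores each joint policy in only $k$ hallucinations, leaves the rewards unchanged, and works with arbitrary no-regret learners. Already for $k=1$, when all agents experience the same simulated episode, it retains the dynamic regret bound of H-MARL with no additional dependence on $N$.

Sharing nevertheless has a price, and we determine it. In deterministic games with $d$ unknown transitions, H-MARL has regret at most $d$. The minimax regret of playing equilibria with $k<N$ hallucinations for $T$ rounds is
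$$\Theta_k\big(d^{\,k/(k+1)}\,T^{1/(k+1)}\big).$$
The lower bound holds even if the learner chooses both the hallucinations and the coarse correlated equilibrium. We also show that regret can be linear if the hallucinations ignore the joint policy, or if $k<N$ of them are fixed before calling a black-box solver.

## 1 Introduction

Model-based reinforcement learning trains policies in a learned simulator in order to save real interactions. With one agent, the simulator can also drive exploration. The agent is allowed to *hallucinate*, that is, to choose the most favorable transitions that the data do not rule out (Curi et al., 2020).

With several agents, a transition that favors one may harm another. H-MARL (Sessa et al., 2022) avoids this conflict by using a different hallucination for each agent and each joint policy. The resulting payoffs need not arise in any single environment. In a zero-sum game, for example, both agents may expect to win.

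Multi-agent training usually places all agents in the same simulated episode. The experiments of Sessa et al., as described in their Appendix B, also keep one sampled next state for all agents, which their theory does not cover. This raises the question studied here: *can agents with conflicting interests explore efficiently while sharing a few hallucinations, and what does each additional hallucination buy?*

### 1.1 Related Work

Optimistic equilibrium methods usually give every agent its own upper estimate. They do so through bonuses (Xie et al., 2020; Liu et al., 2021), or through a separate optimization over models or hypotheses (Sessa et al., 2022; Liu et al., 2022; Xiong et al., 2024). Neither approach requires the agents' payoffs to be consistent with a common environment.

The closest method with a single model is VMG (Yang et al., 2025). It computes an equilibrium of one biased model, but collects data by playing best responses to that equilibrium. The exploiter of Jin et al. (2022) has a similar purpose. In our protocol, the equilibrium whose regret is counted is the only source of data. O'Donoghue et al. (2021) show that Thompson sampling can fail in a matrix game against an outside opponent. Our negative results hold even though the learner controls all agents.

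Our upper bound borrows its main idea from Alon et al. (2022). They show that an observer can identify which player deviated to cause an event of probability less than $\varepsilon$, with error at most $2\sqrt{(N-1)\varepsilon}$. Lemma 1 adapts their minimax and likelihood-ratio argument to weighted events and lists of $k$ suspects.

Our lower bound combines the rare coincidence in their tightness example with the no-trade principle of Milgrom and Stokey (1982). Its side bets are in the spirit of Nau and McCardle (1990). The examples with linear regret rest on untested off-path beliefs, as in self-confirming equilibrium (Fudenberg and Levine, 1993).

### 1.2 Our contributions

We show that one hallucination suffices for the guarantee of H-MARL, with the same statistical models and policy classes (Theorem 1). For finite policy classes, the agents can even play an exact Nash equilibrium of a single shared game (Theorem 2). We then give upper and lower bounds for every $k<N$ that match up to a factor polynomial in $k$ (Theorems 3 and 4). Two further examples show why the hallucinations must respond to the policies and to the solver (Proposition 2). We are not aware of earlier bounds relating regret to the number of hallucinations.

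## 2 Problem Setup

We use the model of Sessa et al. (2022), allowing a random initial state with a known law. There are $N\ge2$ agents, and an episode has $H$ steps. Agent $i$ has a known reward function $r^i$ and a class $\Pi^i$ of policies, which map states in $\mathcal S\subseteq\mathbb R^p$ to actions. Under a joint policy $\pi\in\Pi=\prod_i\Pi^i$,
$$s_{h+1}=f(s_h,a_h)+w_h,\qquad a_h=\pi(s_h),$$
where $f$ is unknown and the noise is i.i.d. with a known law. Agent $i$'s value is $V^i(\pi)=\mathbb E\sum_{h=0}^{H-1}r^i(s_h,a_h)$. Values extend to distributions over policies by averaging.

In round $t$, the learner chooses a distribution $P_t$ on $\Pi$, runs a policy drawn from it, and observes the $H$ transitions. Write $P_t^{-i}$ for the marginal on all agents except $i$.

**Def. 1 (Dynamic regret).**
$$R^i(T)=\sum_{t=1}^T\Big[\sup_{\pi^i\in\Pi^i}V^i(\pi^i,P_t^{-i})-V^i(P_t)\Big].$$

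We call the bracket agent $i$'s *gap*. A distribution whose gaps are all at most $\epsilon$ is an $\epsilon$-coarse correlated equilibrium ($\epsilon$-CCE).

**Hallucinations.** After round $t$, a statistical model supplies a mean $\mu_t$, a vector of uncertainties $\sigma_t$, and a scale $\beta_t$.

**Assumption 1 (Calibration).** With probability at least $1-\delta$, we have $|f-\mu_t|\le\beta_t\sigma_t$ coordinatewise, at all inputs and for all $t\ge0$.

A *hallucination* is a map $\eta$ from state-action pairs to $[-1,1]^p$. In round $t$, let $V^i_\eta$ be the value obtained when $f$ is replaced by $\mu_{t-1}+\beta_{t-1}\sigma_{t-1}\odot\eta$, where $\odot$ is the coordinatewise product. Define
$$\mathrm{UCB}^i_t(\pi)=\max_\eta V^i_\eta(\pi),\qquad \mathrm{LCB}^i_t(\pi)=\min_\eta V^i_\eta(\pi),\qquad W_t=\max_i\big(\mathrm{UCB}^i_t-\mathrm{LCB}^i_t\big).$$
Let $\eta^{i,\pi}$ attain $\mathrm{UCB}^i_t(\pi)$. H-MARL plays a CCE of the game with payoffs $\mathrm{UCB}^1_t,\dots,\mathrm{UCB}^N_t$.

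As in H-MARL, we treat these optimizations as oracles. We assume that the optimizers exist and can be chosen measurably, that the *width* $W_t$ is bounded, and that hallucinated trajectories stay in $\mathcal S$. We write $\|W\|_{P,q}=(\mathbb E_PW^q)^{1/q}$.

**Def. 2 ($k$-hallucinated game).** A game $\widetilde V$ on $\Pi$ is *$k$-hallucinated* if, for every $\pi$, the payoff vector $\widetilde V(\pi)$ is an average of vectors
$$\big(V^1_{\eta^1}(\pi),\dots,V^N_{\eta^N}(\pi)\big)\quad\text{with}\quad|\{\eta^1,\dots,\eta^N\}|\le k.$$

Thus, given $\pi$, the simulator runs at most $k$ plausible episodes and rewards each agent in one of them. For $k=1$, every linear identity among the rewards is preserved. In particular, a zero-sum game remains zero-sum.

**Def. 3.** An algorithm *uses $k$ hallucinations with errors $\epsilon_t\ge0$* if it plays mixtures $P_t=\frac1M\sum_{m=1}^MQ_m$ such that, for some $k$-hallucinated games $\widetilde V_1,\dots,\widetilde V_M$,
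$$\frac1M\sum_{m=1}^M\Big[\widetilde V^i_m(\pi^i,Q_m^{-i})-\widetilde V^i_m(Q_m)\Big]\le\epsilon_t\qquad\text{for all }i,\pi^i.\tag{1}$$

The number $M$, the games and the distributions $Q_m$ may depend arbitrarily on past data. For $M=1$, condition (1) says that $P_t$ is an $\epsilon_t$-CCE of one game. Larger $M$ allows the simulator to change during training. H-MARL uses $N$ hallucinations.

## 3 The SH-MARL Algorithm

SH-MARL (Shared Hallucination MARL) has two components: a rule that decides whose hallucinations are used, and no-regret training in the resulting games.

### 3.1 Choosing whose hallucination is used

A *selection rule* assigns to each joint policy $\pi$ a random set $J\subseteq[N]$ of size $k$. Each agent $i\in J$ is rewarded under $\eta^{i,\pi}$. The remaining agents share the hallucination of the first member of $J$. Averaging over $J$ gives a $k$-hallucinated game. Write $b^i(\pi)=\Pr(i\in J)$.

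An agent outside $J$ may underestimate its value by as much as $W_t(\pi)$, and so overlook a profitable deviation. The next lemma bounds this loss, for every deviation, by the width under the agents' current mixed policies.

**Lemma 1 (Selection).** Let $1\le k<N$, let $x=x^1\otimes\dots\otimes x^N$ be a product distribution on $\Pi$, and let $W\ge0$ be bounded and measurable. There is a selection rule such that, for every $i$ and every $\pi^i\in\Pi^i$,
$$\mathbb E_{\pi^{-i}\sim x^{-i}}\big[W(\pi)\,(1-b^i(\pi))\big]\le\|W\|_{x,\,1+1/k}.\tag{2}$$

We call such a rule *fair for $(x,W)$*. For $k=N$ we select everyone. With finite policy classes, (2) is a linear feasibility problem. Informally, a fair rule favors the agents whose policies are most responsible for reaching uncertain states.

### 3.2 Training in the shared games

> **Algorithm 1: SH-MARL with $k$ hallucinations**
>
> For $t=1,\dots,T$:
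> 1. For $m=1,\dots,M$:
>    - Each agent's online learner outputs a distribution $x_m^i$ on $\Pi^i$. Let $x_m=\bigotimes_ix_m^i$.
>    - Choose a fair rule for $(x_m,W_t)$, and let $\widetilde V_m$ be its game.
>    - Give learner $i$ the payoff function $\widetilde V^i_m(\cdot,x_m^{-i})$.
> 2. Run one real episode with a policy drawn from $P_t=\frac1M\sum_mx_m$.
> 3. Update the statistical model.

Let $\epsilon_t\ge0$ bound the learners' average external regrets in round $t$, so that (1) holds with $Q_m=x_m$. For finite classes and bounded values, exponential weights gives $\epsilon_t=O(\max_i\sqrt{\log|\Pi^i|/M})$ (Cesa-Bianchi and Lugosi, 2006). Increasing $M$ costs no real interaction, and the learners need not know who was selected.

The parameter $k$ counts the worlds in which agents are rewarded. It does not measure total computation, since the rule also uses $W_t$.

### 3.3 Theoretical guarantees

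For comparison with H-MARL, we use the same complexity measure and regularity assumption. Let $\mathcal I_T$ be the supremum, over all possible data, of
$$\sum_{t=1}^T\sum_{h=0}^{H-1}\|\sigma_{t-1}(s_h^t,a_h^t)\|_2^2.$$

**Assumption 2.** The functions $f$, $r^i$ and $\sigma_t$, and all individual policies, are Lipschitz with constants $L_f,L_r,L_\sigma,L_\pi$, respectively.

Put $\bar\beta=\max_{t<T}\beta_t$ and
$$\ell=\sqrt{1+NL_\pi^2},\qquad\Lambda=1+(L_f+2\bar\beta L_\sigma)\ell,\qquad\bar L=2\bar\beta L_r\ell\Lambda^{H-1}.$$
This is the constant in the proof of Sessa et al., with $L_\pi$ squared inside $\ell$ as the composition of Lipschitz maps requires. Their bound is of order $\bar LH^{1.5}\sqrt{T\mathcal I_T}$.

**Theorem 1 (Dynamic regret).** Under Assumption 1, with probability at least $1-\delta$, SH-MARL satisfies, for all $i$,
$$R^i(T)\le\sum_{t=1}^T\Big(\epsilon_t+\|W_t\|_{P_t,1}+\|W_t\|_{P_t,\,1+1/k}\Big).\tag{3}$$
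The last norm can be omitted when $k=N$. If Assumption 2 also holds, then for any $k\ge1$, with probability at least $1-2\delta$ and for all $i$,
$$R^i(T)\le6\bar LH^{1.5}\sqrt{T\,\mathcal I_T\log(e/\delta)}+\sum_{t=1}^T\epsilon_t.\tag{4}$$

Sharing therefore adds no factor depending on the number of agents or the size of the policy classes. Each summand in (3) bounds all gaps of $P_t$ and is known to the learner. Returning the round with the smallest summand gives an approximate CCE whose error is at most the right side of (4) divided by $T$.

The guarantee does not rely on training error or on changing the simulator within a round.

**Theorem 2 (Exact equilibria).** Suppose the policy classes are finite. In every round there are a $k$-hallucinated game and an exact mixed Nash equilibrium $P_t$ of it, both determined by the data, such that playing these equilibria satisfies Theorem 1 with $\epsilon_t=0$.

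Bound (4) does not distinguish between values of $k$. The distinction appears in games where one observation resolves an uncertainty.

**Def. 4 (Games with $d$ unknown transitions).** A game belongs to $\mathcal G(d)$ if the following hold.

- There is no transition noise. The function $f$ is known outside $d$ known regions of the state-action space, and is constant on each region.
- The model is exact, with $\sigma_t=0$, outside the unvisited regions. On each unvisited region it gives a box containing the true value.
- For a fixed joint policy and initial state, changing the hallucination changes each agent's return by at most $1$.

**Theorem 3 (Regret with $k$ hallucinations).** In every game in $\mathcal G(d)$, SH-MARL and its exact version satisfy
$$\mathbb ER^i(T)\le d+d^{\,k/(k+1)}T^{1/(k+1)}+\mathbb E\sum_t\epsilon_t.$$
The middle term can be omitted when $k=N$, and H-MARL satisfies $\mathbb ER^i(T)\le d$.

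In particular, $\lceil\log T\rceil$ hallucinations and accurate training give regret $O(d)$, however many agents there are. The proofs are in Appendix A.

### 3.4 Practical implementation via sampling

The linear program (2) has size exponential in $N$. For $k=1$ there is an explicit substitute. Given $\pi$, hold $\pi^j$ fixed, resample the other policies $Z$ times from $x^{-j}$, and average $W^2$ over these samples. Do this for each agent $j$, and select the agent with the largest average.

**Proposition 1.** Suppose $0\le W\le B$, and let $\omega=\|W\|_{x,2}$. For the sampling rule, the left side of (2) is at most
$$6\omega\sqrt{\log(eB^2/\omega^2)}+B\sqrt{12\log(eN)/Z},$$
where the first term is zero if $\omega=0$.

Both this rule and condition (2) are unchanged when $W$ is rescaled. Moreover, (3) remains valid if $W_t$ is replaced throughout by any upper bound on the width. Such a bound need only be known up to a constant factor.

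## 4 Lower Bounds: Intersection and Door Scenarios

We use two scenarios, both satisfying Assumptions 1 and 2. States are pairs $(u,y)$, with $u$ an integer and $y\in\mathbb R$, and only $y$ is ever uncertain. Let $\tau_j(y)=\max\{0,1-|y-j|\}$. Then $\sum_{j\ge1}\tau_j(y)\le1$ for every $y$.

**Intersection scenario.** Let $n=k+1\le N$ and $\rho\in(0,1)$. There are $n$ active agents. Any others have one action and zero reward, and we omit them below.

The horizon is $2$. The initial state is $(u,0)$, where the intersection $u$ is uniform on $[d]$. Agent $i$ chooses whether to go, $g^i\in\{0,1\}$, and places a bet $\xi^i\in\{-1,1\}$. Its policies are all functions of $u$. Put
$$G=\prod_jg^j,\qquad G^{-i}=\prod_{j\ne i}g^j.$$
The transition is $f((u,y),a)=(0,G\theta_u)$, where $\theta_0=0$ and $\theta_1,\dots,\theta_d\in[n]$ are unknown. Thus the winner $\theta_u$ at an intersection is revealed only when everyone goes.

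Each agent bets on whether all the others go, and the others fund the bet. Define
$$\psi_{li}=\prod_{j<i,\ j\ne l}g^j\prod_{j>i,\ j\ne l}\rho,\qquad\kappa^i=\sum_{l\ne i}\xi^l\psi_{li},\qquad\phi^i=\xi^i(G^{-i}-\rho^k)-(g^i-\rho)\kappa^i.$$
Telescoping gives $\sum_{i\ne l}(g^i-\rho)\psi_{li}=G^{-l}-\rho^k$, so the transfers $\phi^i$ sum to zero. The rewards are
$$r^i((u,y),a)=\mathbf 1[u\ne0]\Big(\phi^i-\big(1-\tfrac1{2n}\big)G\Big)+\tau_i(y).$$
This game belongs to $\mathcal G(d)$.

**Door scenario.** There are two agents, the horizon is $3$, and the initial state is $(0,0)$.

- Agent 1 chooses a door $j\in[4]$ or stays out, $j=0$. Its policy plays $j$ at $u\in\{0,2\}$ and $0$ elsewhere.
- Agent 2 locks a door $l\in[4]$. Its policy plays $l$ at $u=0$ and $0$ elsewhere.
- From $u=0$, the next state is $(1,0)$ if $j\notin\{0,l\}$, and $(3,0)$ otherwise. From $u=1$ it is $(2,\theta)$, with $\theta\in[4]$ unknown. From $u\ge2$ it is $(3,0)$.
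- Agent 1 pays $5/8$ at $u=0$ if $j\ne0$, and receives $\tau_j(y)$ at $u=2$. Agent 2 loses $1$ at $u=1$.

This game belongs to $\mathcal G(1)$.

### 4.1 Results

**Theorem 4 (The price of sharing).** Let $1\le k<N$, $n=k+1$, $d\ge1$ and $T\ge(8n^2)^kd$. Consider the intersection scenario with $\rho^n=d/(64n^2T)$. Suppose an algorithm uses $k$ hallucinations, with $\mathbb E\sum_t\epsilon_t\le d/(512n^3)$ for every $\theta$. Then, for some $\theta$ and some agent $i$,
$$\mathbb ER^i(T)\ge\frac{d^{\,k/(k+1)}\,T^{1/(k+1)}}{512\,n^4}.$$

Together with Theorem 3, this determines the dependence on $d$ and $T$ for every $k<N$. Removing just one of H-MARL's hallucinations raises the worst-case regret from at most $d$ to order $d^{1-1/N}T^{1/N}$.

The intuition is that $k$ worlds cannot tell $k+1$ agents that they all win. The event in which everyone goes therefore has negative total simulated value, which limits its equilibrium probability to order $\rho^{k+1}$. Meanwhile, the unknown winner forgoes a gain of order $\rho^k$ per round.

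The restriction on the errors has the right order in $d$. An H-MARL distribution is a $\|W_t\|_{P_t,1}$-CCE of every $1$-hallucinated game, and these errors sum to at most $d$ in expectation. A learner can thus escape the bound by deliberately violating the shared incentives by a total of $d$.

**Proposition 2 (Two ways to fail).**

(a) In the door scenario, suppose each round's game has payoffs $\mathbb E_{\eta\sim\nu^i_t}V^i_\eta(\pi)$, where the distributions $\nu^i_t$ do not depend on $\pi$. Every algorithm that plays exact CCEs of such games has $\mathbb ER^1(T)\ge T/8$ for some $\theta$.

(b) Let $k<N$. In the intersection scenario with $d=1$, constant policies, and bets and transfers removed, there is an exact Nash solver with the following property. Every algorithm that submits one $k$-hallucinated game per round and plays the solver's answer has $\mathbb ER^i(T)\ge T/(2n^3)$ for some $\theta$ and $i$.

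Part (a) covers planning with the posterior mean and Thompson sampling, even with a separate sample for each agent. Part (b) covers any shared rule fixed before the solver runs, such as maximizing the agents' total reward. It explains why SH-MARL adapts its rule to the learners' current mixed policies. The proofs are in Appendix B.

## 5 Conclusions

One shared hallucination supports the general regret bound of H-MARL, provided that it favors the appropriate agent for each joint policy. In games with finitely many unknown transitions, $k<N$ hallucinations give the optimal regret exponent $1/(k+1)$. The bounds leave a gap polynomial in $k$. Closing that gap and evaluating the sampling rule experimentally remain open.

## A Proofs for Section 3

### A.1 Selection Lemma

*Proof of Lemma 1.* View a rule as a function from $\Pi$ to the simplex over $k$-subsets of $[N]$. Up to $x$-null sets, the rules form a bounded, closed, convex subset of a vector-valued $L^2(x)$ space. This set is weakly compact.

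Let $\mathcal Z$ be the convex set of tuples $z=(z_1,\dots,z_N)$ with $0\le z_i\in L^2(x^i)$ and $\sum_i\mathbb Ez_i=1$. Define
$$F(b,z)=\mathbb E_x\Big[W(\pi)\sum_iz_i(\pi^i)(1-b^i(\pi))\Big].$$
This function is affine in each argument, weakly continuous in the rule, and continuous in $z$. Sion's (1958) minimax theorem gives $\min_b\sup_zF=\sup_z\min_bF$.

Fix $z$. Select the $k$ agents with the largest values $z_i(\pi^i)$, and let $Y$ be the sum of the remaining values. Deleting any $k$ or fewer of the $N$ values leaves a sum of at least $Y$. Summing successively over $i_k,i_{k-1},\dots,i_0$ therefore gives
$$\sum_{i_0,\dots,i_k\ \mathrm{distinct}}z_{i_0}\cdots z_{i_k}\ge Y^{k+1}.$$
The factors in each product are independent under $x$. Hence $\mathbb EY^{k+1}\le(\sum_i\mathbb Ez_i)^{k+1}=1$, and Hölder's inequality yields
$$\min_bF(b,z)\le\mathbb E[WY]\le\|W\|_{x,\,1+1/k}.$$

By the minimax identity, one rule satisfies this bound for all $z$. Fix a measurable version of it, and let $B^i$ be the set of policies $\pi^i$ that violate (2). Then $x^i(B^i)=0$. Otherwise, taking $z_i=\mathbf 1_{B^i}/x^i(B^i)$ and all other components zero would contradict the bound.

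Finally, modify the rule whenever some $\pi^j\in B^j$, by selecting a set that contains the least such $j$. Fix $i$ and $\pi^i$. Under $x^{-i}$, almost surely no other policy lies in its exceptional set. The left side of (2) is thus unchanged if $\pi^i\notin B^i$, and is zero if $\pi^i\in B^i$. ∎

### A.2 Bounding the width via Lipschitzness

The following coupling argument is due to Curi et al. (2020) and Sessa et al. (2022). We include it to fix the constants.

**Lemma 2.** Under Assumption 2 and on the calibration event,
$$W_t(\pi)\le2\bar LH\,\mathbb E\sum_{h=0}^{H-1}\varsigma_h,\qquad\varsigma_h=\|\sigma_{t-1}(s_h,\pi(s_h))\|_2,$$
where $(s_h)$ is the true trajectory of $\pi$.

*Proof.* Run any hallucinated trajectory $(\tilde s_h)$ with the same initial state and noise, and put $\Delta_h=\|\tilde s_h-s_h\|_2$. The map $s\mapsto(s,\pi(s))$ is $\ell$-Lipschitz. At any input, the hallucinated transition differs from $f$ by at most $2\bar\beta\|\sigma_{t-1}\|_2$. Thus
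$$\Delta_{h+1}\le L_f\ell\Delta_h+2\bar\beta(\varsigma_h+L_\sigma\ell\Delta_h)\le\Lambda\Delta_h+2\bar\beta\varsigma_h.$$
Since $\Delta_0=0$, we get $\Delta_h\le2\bar\beta\Lambda^{H-1}\sum_j\varsigma_j$ for $h<H$. Consequently,
$$|V^i_\eta(\pi)-V^i(\pi)|\le L_r\ell\,\mathbb E\sum_h\Delta_h\le\bar LH\,\mathbb E\sum_h\varsigma_h.$$
Apply this to the maximizing and minimizing hallucinations. ∎

### A.3 Proof of Theorem 1

On the calibration event, some hallucination reproduces $f$, so $\mathrm{LCB}^i_t\le V^i\le\mathrm{UCB}^i_t$. A selected agent receives $\mathrm{UCB}^i_t$, and any other agent receives a value between its two bounds. Therefore, pointwise on $\Pi$,
$$V^i-(1-b^i_m)W_t\le\widetilde V^i_m\le V^i+W_t.$$
Apply the left inequality under $(\pi^i,x_m^{-i})$, together with (2), and the right inequality under $x_m$. This gives
$$V^i(\pi^i,x_m^{-i})-V^i(x_m)\le\widetilde V^i_m(\pi^i,x_m^{-i})-\widetilde V^i_m(x_m)+\|W_t\|_{x_m,1}+\|W_t\|_{x_m,1+1/k}.\tag{5}$$
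When $k=N$ we have $b^i_m=1$, so the last term is unnecessary.

Average (5) over $m$ and use (1). By concavity, $\frac1M\sum_m\|W_t\|_{x_m,q}\le\|W_t\|_{P_t,q}$ for $q\ge1$. Taking the supremum over $\pi^i$ and summing over $t$ proves (3).

For (4), let $Y_t=\sum_h\|\sigma_{t-1}(s^t_h,a^t_h)\|_2^2$, and let $\bar Y_t$ be its expectation given the past and $P_t$. Both norms in (3) are at most $\|W_t\|_{P_t,2}$. Lemma 2 and Cauchy–Schwarz give
$$\|W_t\|_{P_t,2}\le2\bar LH^{1.5}\sqrt{\bar Y_t}.$$

We may assume $0<\mathcal I_T<\infty$. We have $Y_t\ge0$ and $\sum_tY_t\le\mathcal I_T$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
$$\exp\Big(\sum_{s\le t}(\bar Y_s/2-Y_s)/\mathcal I_T\Big)$$
is a supermartingale. By Markov's inequality, $\sum_t\bar Y_t\le2\mathcal I_T\log(e/\delta)$ with probability at least $1-\delta$. Combining this with $\sum_t\sqrt{\bar Y_t}\le\sqrt{T\sum_t\bar Y_t}$ and $4\sqrt2\le6$ proves (4). ∎

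### A.4 Proof of Theorem 2

Consider pairs consisting of a mixed profile $(x^1,\dots,x^N)$ and a selection rule. They form a compact convex set in finite dimension. Map each pair to all pairs whose profile consists of best responses to $x$ in the given rule's game, and whose rule is fair for $(x,W_t)$.

The images are nonempty by Lemma 1. They are convex because best-response sets are convex and (2) is affine in the rule. The graph is closed because the payoffs and both sides of (2) are continuous.

Kakutani's theorem gives a fixed point. Its profile is a Nash equilibrium of a game whose rule is fair for that same profile. The proof of Theorem 1 now applies with $M=1$ and $\epsilon_t=0$. ∎

### A.5 Proof of Theorem 3

Let $o_t(\pi)$ be the probability, over the initial state, that the true trajectory of $\pi$ enters an unvisited region. If it does not, all hallucinated trajectories coincide with it. Hence $W_t\le o_t\le1$. Writing $\bar o_t=\mathbb E_{P_t}o_t$, we obtain
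$$\|W_t\|_{P_t,1}\le\bar o_t,\qquad\|W_t\|_{P_t,1+1/k}\le\bar o_t^{\,k/(k+1)}.$$
At most $d$ episodes enter an unvisited region, so $\mathbb E\sum_t\bar o_t\le d$. Jensen's inequality gives
$$\mathbb E\sum_t\bar o_t^{\,k/(k+1)}\le T(d/T)^{k/(k+1)}.$$
Calibration holds surely, so (3) proves the claims for SH-MARL and its exact version.

For H-MARL, the CCE property gives
$$V^i(\pi^i,P_t^{-i})\le\mathrm{UCB}^i_t(\pi^i,P_t^{-i})\le\mathrm{UCB}^i_t(P_t)\le V^i(P_t)+\|W_t\|_{P_t,1}.$$
Its expected regret is therefore at most $d$. The same chain holds with any hallucinated game in place of $V$, which proves the remark after Theorem 4. ∎

### A.6 Proof of Proposition 1

Let $m^j(\pi^j)=\mathbb E_{x^{-j}}W(\pi^j,\cdot)^2$, and let $\hat m^j$ be its sample estimate. Fix $i$ and $\pi^i$. Put $m=m^i(\pi^i)$ and $m_0=12B^2\log(eN)/Z$. By Cauchy–Schwarz, the left side of (2) is at most
$$\sqrt{m\Pr(i\text{ is not selected})}.$$
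The claim follows if $m\le\max\{4e^2\omega^2,m_0\}$, so assume otherwise.

If $i$ is not selected, at least one of the following occurs:

1. $\hat m^i<m/2$.
2. Some $j\ne i$ has $m^j<m/4$ and $\hat m^j\ge m/2$.
3. Some $j\ne i$ has $m^j\ge m/4$.

By the multiplicative Chernoff bounds, the first two events have total probability at most $Ne^{-Zm/(12B^2)}$. This is at most $m_0/m$, because $me^{-Zm/(12B^2)}$ is decreasing for $m\ge m_0$.

The third event has probability zero if $\omega=0$. Otherwise, let $Q$ have density $W^2/\omega^2$ with respect to $x$. Its $j$th marginal has density $m^j/\omega^2$. Since $x$ is a product distribution,
$$\sum_j\mathrm{KL}(Q^j\|x^j)\le\mathrm{KL}(Q\|x)\le\log(B^2/\omega^2).$$
The function $y\log y-y+1$ is nonnegative, and is at least $y$ for $y\ge e^2$. As $m/(4\omega^2)\ge e^2$, it follows that
$$\mathrm{KL}(Q^j\|x^j)\ge\frac{m}{4\omega^2}\Pr(m^j\ge m/4).$$
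A union bound now gives $m\Pr(i\text{ is not selected})\le4\omega^2\log(B^2/\omega^2)+m_0$, which proves the claim. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4

Draw $\theta_1,\dots,\theta_d$ independently and uniformly from $[n]$. Call an intersection *unresolved* until an episode there has $G=1$. Given the past and the algorithm's randomness, the winners at unresolved intersections remain uniform. Sums over $i$ range over the $n$ active agents.

**Total value.** If agent $i$ is rewarded in an episode with second state $(0,y^i)$, its return is
$$\phi^i+G\Big(\tau_i(y^i)-1+\frac1{2n}\Big).\tag{6}$$
With $k$ hallucinations, the $y^i$ take at most $k$ distinct values, so $\sum_i\tau_i(y^i)\le k$. The transfers cancel. Thus the returns sum to at most
$$G\big(k-n+\tfrac12\big)=-G/2.\tag{7}$$
This also holds in the true game.

**Three deviations.** Neither $G^{-i}$ nor $\kappa^i$ depends on agent $i$'s action. At any intersection, consider the following independent randomizations of $g^i$ and $\xi^i$. Their expected returns, for fixed actions of the others, follow from (6).

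| Deviation | $\Pr(g^i=1)$ | $\mathbb E\xi^i$ | Expected return |
|---|---|---|---|
| Hedge | $\rho$ | $\rho$ | at least $-\rho^n$, under any hallucinations |
| Wait | $0$ | $0$ | $\rho\kappa^i$, under any hallucinations |
| Claim | $1$ | $-\frac1{2n}$ | $\frac{\rho^k}{2n}-(1-\rho)\kappa^i$, in the true game when $\theta_u=i$ |

For Hedge, first bound (6) below by $\phi^i-G$, and then average to obtain
$$\rho(G^{-i}-\rho^k)-\rho G^{-i}=-\rho^n.$$
This bound therefore holds even if the hallucination depends on the realized policy. For Claim, the bet cancels the term $G^{-i}/(2n)$ in (6). Condition (1) extends to randomized deviations by averaging.

**Equilibrium constraints.** In round $t$, let $\lambda_t$ be the fraction of resolved intersections. Taking expectations over a uniform $u$ and $\pi\sim P_t$, define
$$c_t=\mathbb E[G],\qquad K_t=\frac1n\sum_i\mathbb E\big[\kappa^i\,\mathbf 1[u\text{ unresolved}]\big].$$
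Apply (1) to each agent's deviation that hedges everywhere. Summing over agents and using (7) gives $-n\rho^n\le-c_t/2+n\epsilon_t$, that is,
$$c_t\le2n(\rho^n+\epsilon_t).\tag{8}$$
Next apply (1) to the deviations that wait at unresolved intersections and hedge elsewhere. This gives $n\rho K_t-n\lambda_t\rho^n\le n\epsilon_t$, so
$$K_t\le\lambda_t\rho^k+\epsilon_t/\rho.\tag{9}$$

**True regret.** Consider agent $i$'s deviation that claims at unresolved intersections with $\theta_u=i$, and hedges elsewhere. It may depend on $\theta$, since regret compares with the best policy in the true game. By (7), the true values of $P_t$ sum to at most zero.

Average over the unresolved winners, given the past and $P_t$. The expected sum of the gaps is at least
$$(1-\lambda_t)\frac{\rho^k}{2n}-(1-\rho)K_t-n\rho^n\ \ge\ \rho^k\Big(\frac1{2n}-2\lambda_t-n\rho\Big)-\frac{\epsilon_t}{\rho},\tag{10}$$
where we used (9).

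**Parameters.** We have $T\rho^n=d/(64n^2)$. The assumption on the errors reads $\mathbb E\sum_t\epsilon_t\le T\rho^n/(8n)$. The assumption on $T$ gives $\rho\le1/(8n^2)$, and hence $n\rho\le1/(8n)$.

An intersection is resolved only in an episode with $G=1$. By (8), for all $t\le T$,
$$\mathbb E\lambda_t\le\frac1d\sum_{s=1}^T\mathbb Ec_s\le\frac{4nT\rho^n}{d}=\frac1{16n}.$$
Summing (10) over rounds yields
$$\sum_i\mathbb ER^i(T)\ge T\rho^k\Big(\frac1{2n}-\frac3{8n}\Big)=\frac{T\rho^k}{8n}\ge\frac{d^{\,k/n}T^{1/n}}{512\,n^3}.$$
Some $\theta$ and some agent attain at least a $1/n$ share of this bound. ∎

### B.2 Proof of Proposition 2

**(a)** All policies play the same actions at $u=1$. Under $\nu^1_t$, the next value of $y$ therefore has one law, whatever the joint policy. Put $v_j=\mathbb E\tau_j(y)$ for $j\in[4]$, so that $v_j\ge0$ and $\sum_jv_j\le1$.

In a CCE, let $\alpha$ be the probability that agent 1 chooses a door. Let $p_j$ be the probability that it chooses door $j$ and that this door is unlocked. Agent 2 loses $\sum_lp_l$ under every hallucination. By always locking door $j$, it would lose at most $\alpha-p_j$. Hence
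$$p_j\le\sum_lp_l\le\alpha-p_j,$$
so $p_j\le\alpha/2$. Agent 1's simulated value is then
$$\sum_jv_jp_j-\tfrac58\alpha\le-\alpha/8.$$
Staying out gives zero, so $\alpha=0$.

The algorithm thus never observes $\theta$, and its choices are independent of $\theta$. In the true game, choosing door $\theta$ gains $P_t(l\ne\theta)-5/8$. For uniform $\theta$, this has mean $3/4-5/8=1/8$ in every round.

**(b)** All values are zero unless every active agent goes. At the profile where they all go, (7) shows that some agent $i$ has negative simulated value. The profile in which only $i$ waits is therefore a Nash equilibrium. Let the solver return it.

The winner is never observed, so for uniform $\theta$ we have $\theta=i$ with probability $1/n$. In that case agent $i$ has gap $1/(2n)$. All gaps are nonnegative because the profile is pure. Hence $\sum_i\mathbb ER^i(T)\ge T/(2n^2)$, and some $\theta$ and some agent attain at least $T/(2n^3)$. ∎
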